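# A PROOF WITHOUT DIFFERENTIATION OF PRÉKOPA'S LIMIT THEOREM FOR RANDOM LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let the $m\times n$ matrix $A$ and the vectors $b$, $c$ in the linear program

$$\mu=\max c'z,\qquad Az=b,\quad z\ge 0, \tag{1.1}$$

have random entries with finite variances. The prime denotes transpose, and $\mu$ is $-\infty$ or $+\infty$ if the program is infeasible or unbounded. Replacing the data by their expectations $A_0,b_0,c_0$ gives the *mean program*, with optimum $\mu_0$.

The distribution of $\mu$ was studied by TINTNER [1] and BABBAR [2]. PRÉKOPA [3, Theorem 5] proved that it is asymptotically normal about $\mu_0$, and expressed the variance $\sigma^2$ through the primal and dual solutions of the mean program. He assumes that this program has a unique, nondegenerate optimum and that the variances of the data tend to zero. He also assumes that the linear part of $\mu-\mu_0$ is asymptotically normal and that the error term is negligible compared with $\sigma$. A second version lets $m$ and $n$ grow, provided the optimal basis is preserved with probability tending to 1.

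His proof computes first and second derivatives from a rank-one inversion formula. It then applies Taylor's formula on convex or star domains, two general limit theorems, and a conditional form of a lemma of CRAMÉR [4]. The shortest later route known to us is the delta method, which SHAPIRO [5] developed for optimal values, combined with a derivative formula such as those of MILLS [6], WILLIAMS [7] or FREUND [8]. This still requires differentiating the optimum and transferring a limit law through the derivative. For degenerate programs with a random right-hand side, which we do not treat, see KLATT, MUNK and ZEMEL [9].

We prove both versions together without differentiating anything. One line of algebra gives the linear part and the exact error term in every dimension. The whole proof consists of that line, (2.3), and the short proofs of Theorems 1 and 3. It uses no duality theorem and no independence assumption.

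The ingredients are not new. Identity (2.3) is a matrix form of the adjoint error correction of numerical analysis (see PIERCE and GILES [10]). Its closest use known to us is by VORONIN [11, equation (6)], who applies it with a fixed objective to find the convergence rate of a penalized estimator of the optimum. Inequality (3.2) is the usual proof of the Cramér–Slutsky lemma, and the stability of the basis is textbook material [12]. Our contribution is to observe that these suffice for Prékopa's theorem. We also show that, in its fixed-size version, the assumption on the error term can be deleted when the entries of the data are uncorrelated.

In §§ 2 and 3 we deal with linear equations, and in § 4 with programs. Two points in [3] need care: some misprints (§ 2), and the meaning of uniqueness, which must refer to the optimal solution (§ 4).

## 2 An identity for random linear equations

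Consider a system $Bx=b$ of $m$ equations in $m$ unknowns, and a functional $g'x$ of its solution. The entries of $B,b,g$ have finite variances and may depend on one another in any way. Their expectations are $B_0,b_0,g_0$, with $B_0$ nonsingular. Put

$$\Xi=B-B_0,\qquad \beta=b-b_0,\qquad \gamma=g-g_0,$$

$$x_0=B_0^{-1}b_0,\qquad y_0'=g_0'B_0^{-1},\qquad \mu_0=g_0'x_0=y_0'b_0 .$$

The residual of $y_0$ in the equation $B'y=g$ is

$$v=g-B'y_0=\gamma-\Xi'y_0 , \tag{2.1}$$

and we write

$$L=y_0'\beta+v'x_0=y_0'\beta+x_0'\gamma-y_0'\Xi x_0 . \tag{2.2}$$

If $B$ is nonsingular and $x=B^{-1}b$, then $v'x=g'x-y_0'b$, and so

$$g'x=y_0'b+v'x=\mu_0+L+\rho,\qquad\text{where }\ \rho=v'(x-x_0). \tag{2.3}$$

For singular $B$ we set $\rho=0$. This case will have probability tending to 0.

The variable $L$ is linear in the disturbances and has expectation 0. We denote its variance by $\sigma^2$. If $B,b,g$ are independent, as in [3], then (2.2) gives

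$$\sigma^2=\sum_{i,k=1}^m x_{0i}\,x_{0k}\;y_0'D_{ik}y_0+x_0'Cx_0+y_0'Fy_0 . \tag{2.4}$$

Here $D_{ik}$ is the cross covariance matrix of columns $i$ and $k$ of $B$, and $C$, $F$ are the covariance matrices of $g$, $b$.

Our $\rho$ is the difference between $g'x-\mu_0$ and its linear part. It is therefore the error term defined by [3, (2.14)].¹

> ¹ In [3, (2.14), (2.16) and Theorem 3], $x_0$ and $y_0$ are interchanged in the terms coming from $\beta$ and $\gamma$. The correct pairing, used here, appears in [3, Theorem 4]. We do not need the Lagrange form [3, (2.15)] of the error term, whose printed coefficients also require correction.

## 3 Limit theorems for random linear equations

From now on all quantities depend on a suppressed index $N\to\infty$. This includes the dimensions and the expectations, unless they are said to be fixed. We assume $\sigma>0$ throughout. The symbol $\Rightarrow$ denotes convergence in probability, and $\Phi$ is the standard normal distribution function.

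**THEOREM 1** *Let $\mu$ be a random variable, possibly taking infinite values. Let $H$ be an event on which $B$ is nonsingular and $\mu=g'B^{-1}b$. Suppose that*

(1) $\;P(H)\to1$,

(2) $\;P(L/\sigma<t)\to\Phi(t)$ *for every $t$,*

(3) $\;\rho/\sigma\Rightarrow0$.

*Then, for every $t$,*

$$P\left(\frac{\mu-\mu_0}{\sigma}<t\right)\to\Phi(t). \tag{3.1}$$

*Proof.* Fix $\varepsilon>0$ and put $p=1-P(H)+P(|\rho|>\varepsilon\sigma)$, so that $p\to0$. By (2.3), we have $|\mu-\mu_0-L|\le\varepsilon\sigma$ outside an event of probability at most $p$. Hence

$$P\left(\frac L\sigma<t-\varepsilon\right)-p\;\le\;P\left(\frac{\mu-\mu_0}{\sigma}<t\right)\;\le\;P\left(\frac L\sigma<t+\varepsilon\right)+p. \tag{3.2}$$

Let $N\to\infty$ and then $\varepsilon\to0$. $\square$

Conditions (2) and (3) are those of [3, Theorems 3–5]. The rest of this section is not needed for Prékopa's theorem. It shows how the exact error term allows (3) to be verified. We write $a_1,\dots,a_m$ for the columns of $B$, and call two random vectors *uncorrelated* if their cross covariance matrix is zero.

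**THEOREM 2** *Let $m,B_0,b_0,g_0$ be fixed, and suppose that the largest standard deviation $\delta$ of an entry of $B,b,g$ tends to 0. Then condition (3) holds in each of the following cases:*

(a) $\;\delta^2/\sigma\to0$;

(b) *no component of $x_0$ is zero, and the $m+1$ vectors $(a_1,g_1),\dots,(a_m,g_m),\,b$ are pairwise uncorrelated.*

*Proof.* Put $u=b-Bx_0=\beta-\Xi x_0$. For nonsingular $B$ we have $x-x_0=B^{-1}u$, so $\rho=v'B^{-1}u$. Chebyshev's inequality gives $B\Rightarrow B_0$. By continuity of the inverse, with probability tending to 1,

$$|\rho|\le 2\,\|B_0^{-1}\|\,|u|\,|v| ,$$

in the Euclidean norm and its operator norm. By the Markov and Cauchy–Schwarz inequalities it is enough to show that

$$E|u|^2\cdot E|v|^2=o(\sigma^2). \tag{3.3}$$

The components of $u$ and $v$ are fixed linear combinations of the disturbances, so both factors are $O(\delta^2)$. This settles (a).

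In case (b), each $v_k=g_k-y_0'a_k$ is a linear function of $(a_k,g_k)$ with expectation 0. The $m+1$ terms of $L=y_0'\beta+\sum_k x_{0k}v_k$ are therefore uncorrelated, and

$$\sigma^2\ge\sum_{k=1}^m x_{0k}^2\,Ev_k^2\ge\Big(\min_k x_{0k}^2\Big)\,E|v|^2 .$$

The left side of (3.3) is thus $O(\delta^2\sigma^2)$. $\square$

Case (a), with Theorem 1, gives the Corollary in [3, § 3], since jointly normal data satisfy (2). Case (b) requires no relation between $\delta$ and $\sigma$. Suppose, for example, that $y_{0i}=0$, that $b_i$ has standard deviation $\delta$, and that all other entries have standard deviation $\delta^3$. Then $\sigma=O(\delta^3)$, and the usual Taylor bound of order $\delta^2$ for $\rho$ would not give (3).

Condition (3) cannot be omitted in general, even for independent $B,b,g$. Take $m=2$, $B=I$, and

$$b=(1+\varepsilon Z_1,\;1-\varepsilon Z_1+\varepsilon^2W)',\qquad g=(1+\varepsilon Z_2,\;1-\varepsilon Z_2)',$$

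where $Z_1,Z_2,W$ are independent standard normal variables and $\varepsilon\to0$. Then $\sigma=\varepsilon^2$ and $L/\sigma=W$. However, $(g'x-\mu_0)/\sigma$ tends to $W+2Z_1Z_2$, which has variance 5.

## 4 Application to the optimum of a random program

We return to (1.1) and denote the columns of $A$ by $a_1,\dots,a_n$. Put $B=(a_1,\dots,a_m)$ and $g=(c_1,\dots,c_m)'$. We call $B$ an *optimal basis* if it is nonsingular and $(B^{-1}b,0)$ is an optimal solution.

Assume that the mean program has an optimal basis, and number the columns so that it is $B_0$. Then the $\mu_0$ of § 2 is the optimum of the mean program, and $x_0$, $y_0$ are the primal and dual solutions belonging to $B_0$. Let $\sigma_{\max}$ be the largest standard deviation of an entry of $A,b,c$.

Case (i) of the next theorem is [3, Theorem 5]. Case (ii) contains the version for growing dimensions stated after it.

**THEOREM 3** *Suppose that conditions (2) and (3) of Theorem 1 hold, together with one of the following:*

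(i) *$m,n,A_0,b_0,c_0$ are fixed, $(x_0,0)$ is the only optimal solution of the mean program, all components of $x_0$ are positive, and $\sigma_{\max}\to0$;*

(ii) *the dimensions and expectations vary in any way, and the probability that $B$ is an optimal basis of (1.1) tends to 1.*

*Then the optimum $\mu$ of (1.1) satisfies (3.1). That is, it is asymptotically normal with center $\mu_0$ and variance $\sigma^2=\operatorname{Var}L$, which equals (2.4) when $B,b,g$ are independent.*

*Proof.* Let $H$ be the event that $B$ is an optimal basis. On $H$ we have $\mu=g'B^{-1}b$, so by Theorem 1 we need only $P(H)\to1$. In case (ii) this is assumed.

Consider case (i). For nonsingular $B$ put $x=B^{-1}b$ and $d_j=c_j-g'B^{-1}a_j$. The solutions of $Az=b$ are obtained by choosing $z_{m+1},\dots,z_n$ freely, and they satisfy

$$(z_1,\dots,z_m)'=x-\sum_{j>m}z_jB^{-1}a_j,\qquad c'z=g'x+\sum_{j>m}d_jz_j . \tag{4.1}$$

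Hence $B$ is an optimal basis whenever

$$\det B\ne0,\qquad x_k>0\quad(k\le m),\qquad d_j<0\quad(j>m). \tag{4.2}$$

These conditions hold at $(A_0,b_0,c_0)$. The first two are assumed. If some $d_j$ with $j>m$ were nonnegative there, we could take $z_j$ small and positive in (4.1) and the other free variables zero. This would give a second feasible solution of value at least $\mu_0$, contrary to uniqueness.

By continuity, (4.2) holds in a fixed neighborhood of $(A_0,b_0,c_0)$. By Chebyshev's inequality, $(A,b,c)$ lies in that neighborhood with probability tending to 1. $\square$

**COROLLARY** *Assume (i) and condition (2). Suppose either that $\sigma_{\max}^2/\sigma\to0$ or that $(a_1,c_1),\dots,(a_m,c_m),\,b$ are pairwise uncorrelated. Then (3.1) holds.*

*Proof.* Since $\delta\le\sigma_{\max}$ and $x_0>0$, Theorem 2 supplies condition (3), and Theorem 3 applies. $\square$

In [3] the uniqueness assumption is worded in terms of the optimal basis for fixed dimensions, and in terms of the optimum for growing dimensions. In (i) we have read it as uniqueness of the optimal solution. For a nondegenerate basis the two readings agree unless the mean program has a ray of optimal solutions, and the statement is false if such rays are allowed. Indeed, let $Z$ be standard normal and consider

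$$\max\;(1+\varepsilon Z)z_1-z_2,\qquad z_1-z_2=1,\quad z\ge0 .$$

There is just one feasible basis. It is nondegenerate and optimal for the mean program, with $L=\varepsilon Z$ and $\rho=0$. Yet $\mu=+\infty$ with probability $1/2$. What the proof in [3] uses is that the basis stays optimal near $(A_0,b_0,c_0)$. When $\sigma_{\max}\to0$, every fixed mean program with that property satisfies (ii), so our reading loses no case to which that proof applies.

In practice, under the hypotheses of Theorem 3 or its Corollary, the interval $\mu_0\pm t\sigma$ with $t>0$ contains the random optimum with probability tending to $2\Phi(t)-1$. For independent normal entries with $\sigma>0$, only (i) has to be checked, however different the rates at which their variances decrease.
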